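# Topological Minimax Theorems: The Gap between Connectedness and α-Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's minimax theorem on $C\times D$ assumes that any two points of $D$ are joined by a path visiting each upper level set at most once. König's theorem only assumes that the intersections of these sets are connected. We determine when König's assumption yields paths with a bounded number of visits, counted with an arbitrarily small tolerance in the level. For continuous functions, with $C$ a convex body of dimension at least two and $D$ a compact connected polyhedron, this happens exactly when $D$ does not contain three triangles with a common edge. In the plane three visits suffice, and two is the exact bound for level sets without holes. On the three-dimensional cube, a single Lipschitz function, convex in the minimizing variable, satisfies König's assumptions at every level and admits no bound at any level slightly above the minimax value.

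2020 Mathematics Subject Classification. 49J35, 54D05, 05C10, 52B05.

Key words. Topological minimax theorems, α-connectedness, König's theorem, non-revisiting paths, connected layer families.

## 1. Introduction

Let $F(x,y)$ be a real function on the product of two topological spaces $C,D$. A topological minimax theorem derives the equality

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y)\tag{1}$$

from connectedness properties of the level sets of $F$, in place of the convexity used by Sion [14]. The subject began with Wu [17]. Tuy [15] obtained a theorem containing Sion's by assuming α-connectedness. On the side of $D$, this asks that any two points be joined by a path that visits each set $\{y\mid F(x,y)>\alpha\}$ at most once. König [6], [7] later dispensed with the paths and required only that all intersections of these sets be connected.

The two approaches are compared in [16]. There the path condition is shown to imply König's condition, and to reduce the minimax problem to the case of a real variable. It is natural to ask how much of König's theorem this approach can reach. Does König's condition always provide such paths, at least if two visits, or some other fixed number, are allowed?

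The aim of this paper is to answer this question for continuous $F$, when $C$ is a convex body and $D$ a compact connected polyhedron. Visits are counted with an arbitrarily small tolerance in the level. If $C$ is an interval, one visit suffices. Otherwise a bound exists if and only if $D$ does not contain three triangles with a common edge. For the square the best bound is two or three. We do not decide which, but it is exactly two for level sets without holes. For the cube there is no bound, even for one fixed function, so no relaxation of α-connectedness to finitely many visits covers König's theorem.

The closest earlier work lies in polytope theory and graph drawing. In the graph of a polytope all intersections of facets are connected, and Tuy's condition becomes the non-revisiting path property. This holds in dimension three (Klee [4], Barnette [1]) and has been studied for faces of maps on surfaces (see [10]). It fails in general, together with the Hirsch conjecture [5], [12]. For arcs in the plane, any two of which meet at most once, Kynčl, Pach, Radoičić and Tóth [8] proved that two crossings of each arc always suffice and may be necessary.

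Our upper bounds concern arbitrary sets with connected intersections, any number of which may overlap. They use Larman's layering argument [9], as does [8] in effect. Iterated through the intersections, that argument loses a factor of two for each additional set through a point. The new step, Lemma 3.3, shows that on a surface no iteration is needed. Our unbounded examples use the connected layer families of Eisenbrand, Hähnle, Razborov and Rothvoß [2]. Here the new step is to realize them in a fixed space by barriers that no path can avoid.

Section 2 recalls the two assumptions and states the main theorem. Sections 3 and 4 give the upper bounds, and Section 5 the examples. Section 6 estimates the number of visits in terms of the number of sets, and treats the case where $C$ is an interval.

## 2. Two connectedness assumptions

The empty set is regarded as connected. Put

$$C_\alpha(y):=\{x\in C\mid F(x,y)\le\alpha\},\quad D_\alpha(x):=\{y\in D\mid F(x,y)>\alpha\},\quad \eta:=\sup_{y\in D}\inf_{x\in C}F(x,y).$$

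As in [16], consider the following conditions at the level $\alpha$.

(H) $\bigcap_{y\in H}C_\alpha(y)$ is connected for every nonempty finite $H\subset D$.

(K) $\bigcap_{x\in K}D_\alpha(x)$ is connected for every nonempty $K\subset C$.

(T) Any $a,b\in D$ are joined by a continuous path $u:[0,1]\to D$ such that $\{t\mid F(x,u(t))>\alpha\}$ is an interval for every $x\in C$.

Condition (T) restates condition (2) of [16], and α-connectedness means (H) and (T). For continuous functions König's result reads as follows.

**Theorem 2.1.** (König [6], [7]) *Let $C$ be a compact and $D$ a connected Hausdorff space, and let $F$ be continuous. If* (H) *and* (K) *hold for every $\alpha>\eta$, then* (1) *holds.*

For an integer $k\ge1$ we relax (T) as follows.

(T$_k$) For all $a,b\in D$ and $\varepsilon>0$ there is a continuous path $u$ from $a$ to $b$ with the following property. For every $x\in C$ there is a union $J_x\subset[0,1]$ of at most $k$ intervals such that

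$$F(x,u(t))>\alpha-\varepsilon\quad(t\in J_x),\qquad F(x,u(t))<\alpha+\varepsilon\quad(t\notin J_x),$$

and $J_x=[0,1]$ whenever $a,b\in D_\alpha(x)$.

Clearly (T) ⇒ (T$_1$) ⇒ (T$_2$) ⇒ ⋯. The tolerance $\varepsilon$ strengthens the negative results, and lets the positive ones apply to all continuous functions.

A *polyhedron* is a finite union of simplices in a Euclidean space; we use the elementary facts on polyhedra in [11]. A *book* is a union of three triangles, any two of which meet exactly in the same common edge. Every polyhedron of dimension at least three contains a book. A *convex body* is a compact convex set with nonempty interior.

**Theorem 2.2.** *Let $C$ be a convex body of dimension at least two and $D$ a connected polyhedron.*

(i) *If $D$ contains no book, there is $k=k(D)$ such that, for continuous $F$ and at any level,* (K) *implies* (T$_k$).

(ii) *If $D$ contains a book, there is a Lipschitz function $F$, convex in $x$, which satisfies* (H) *and* (K) *at every level and violates* (T$_k$) *for every $k$ at every level $\alpha\in(\eta,\eta+1]$.*

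Part (i) is proved, with explicit constants, in Section 4, and part (ii) in Section 5.

For subsets $V_1,\dots,V_N$ of a space and $R\subset\{1,\dots,N\}$, write $V_R:=\bigcap_{i\in R}V_i$, where $V_\emptyset$ is the whole space. The family is *coherent* if every $V_R$ is connected. The *profile* of a point $y$ is $\{i\mid y\in V_i\}$.

## 3. Coherent families on surfaces

In this section $G$ is a finite connected graph, and a set of vertices is identified with the subgraph it induces. A *visit* of a walk to a vertex set $W$ is a maximal run of consecutive terms of the walk lying in $W$. Homology is taken modulo 2. The *Euler genus* of a closed connected surface $\Sigma$ is $\dim H_1(\Sigma)$.

**Theorem 3.1.** *Let $G$ be embedded in a closed connected surface $\Sigma$ of Euler genus $g$, and let $W_1,\dots,W_N$ be a coherent family of vertex sets. Any two vertices $a,b$ are joined by a walk that stays in every $W_i$ containing both $a$ and $b$, and visits each $W_i$ at most*

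$$4(g+1)(2g+1)-1$$

*times. If $\Sigma$ is the sphere, this walk visits $W_i$ at most twice, unless $a$ and $b$ lie in different components of $\Sigma\setminus W_i$.*

The proof rests on two lemmas. Call a nonempty vertex set $L$ *admissible* if $L\cap W_R$ is connected for every $R$, including $R=\emptyset$. If $L$ is admissible, so is every nonempty $L\cap W_i$.

**Lemma 3.2.** *Let $L$ be admissible, let $W=W_i$ meet $L$, and let $Q$ be a component of $L\setminus W$. Then $L\setminus Q$ is admissible.*

*Proof.* Join two vertices of $(L\setminus Q)\cap W_R$ by a path in $L\cap W_R$, and suppose it meets $Q$. The vertex before its first entry into $Q$ and the vertex after its last exit both lie in $L\cap W_R\cap W$. This set is connected and misses $Q$, so the path can be rerouted through it. ■

For a connected subgraph $L$, each boundary circle of a thin regular neighborhood of $L$ in $\Sigma$ runs along a closed walk of $L$. We call these the *boundary walks* of $L$.

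**Lemma 3.3.** *If $L$ is admissible and $a,b$ lie on a common boundary walk of $L$, then some walk in $L$ from $a$ to $b$ visits each $W_i$ at most $2g+1$ times.*

*Proof.* Assume $a\ne b$. Cap the boundary circles of the neighborhood of $L$ with discs. This gives a closed surface $\Sigma'$ of Euler genus at most $g$. The cycles of $L$ span $H_1(\Sigma')$, and $a,b$ lie on a common face of $L$ in $\Sigma'$.

Let $L'$ be minimal among the admissible subsets of $L$ that contain $a,b$ and whose cycles span $H_1(\Sigma')$. By the spanning property, capping the neighborhood of $L'$ gives a surface with the same Euler genus as $\Sigma'$. Comparing Euler characteristics shows that all faces of $L'$ in $\Sigma'$ are discs. One of them, $\Delta$, contains the face of $L$ just mentioned, so $a$ and $b$ lie on its boundary walk. Let $P$ be a portion of that walk from $a$ to $b$. We show that $P$ has the required property.

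Suppose $P$ visits $W=W_i$ exactly $k\ge2$ times. Let $s$ be the number of components of $L'\setminus W$ containing neither $a$ nor $b$. We first claim that

$$s\le g.\tag{2}$$

Extend a spanning tree of the connected set $W\cap L'$ to a spanning tree of $L'$. Each fundamental cycle of this tree meets at most one component of $L'\setminus W$, and at most $g$ of these cycles suffice to span $H_1(\Sigma')$. If $s>g$, some component $Q$ avoids the chosen cycles as well as $a$ and $b$. By Lemma 3.2, $L'\setminus Q$ then contradicts the minimality of $L'$. This proves (2).

View $\Delta$ as a round disc whose boundary circle traces its boundary walk. Along the arc corresponding to $P$, mark vertices

$$w_1,\ q_1,\ w_2,\ \dots,\ q_{k-1},\ w_k$$

in this order, with $w_j$ in the $j$-th visit and $q_j\notin W$. Let $c_j$, for $1\le j<k$, be the closed curve formed by the chord $w_jw_{j+1}$ and a path in $W\cap L'$. Intersection numbers define a linear map

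$$\pi:H_1(\Sigma')\to\mathbb Z_2^{k-1},\qquad \pi(c)=(c\cdot c_1,\dots,c\cdot c_{k-1}).$$

Let $q,q'$ be two of the points $a,q_1,\dots,q_{k-1},b$ of the arc that belong to the same component $Q$ of $L'\setminus W$. Let $c$ be the closed curve formed by the chord $qq'$ and a path in $Q$. The curves $c$ and $c_j$ can meet only along their chords, and these cross precisely when one of $q,q'$ is $q_j$.

Hence the image of $\pi$ contains the unit vector $e_j$ whenever $q_j$ lies in the component of $a$ or of $b$. It also contains $e_j+e_l$ whenever $q_j$ and $q_l$ lie in the same component. These vectors span a space of dimension at least $k-1-s$. So $k-1-s\le g$, and (2) gives $k\le2g+1$. ■

*Proof of Theorem 3.1.* The intersection of all $W_i$ containing both $a$ and $b$ is admissible. Let $L$ be a minimal admissible subset of it containing $a,b$. By Lemma 3.2, every component of every $L\setminus W_i$ contains $a$ or $b$.

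Call a walk in $L$ a *link* if it visits each $W_i$ at most $2g+1$ times. Single edges are links, and so are subwalks and reversals of links. Let $d(v)$ be the least number of links needed to go from $v$ to $b$, with $d(b)=0$.

If $d(v)=j\ge1$, take a link from $v$ to a vertex with $d=j-1$. Each of its vertices is linked to both ends, so has $d\in\{j-1,j\}$. Stop at the first vertex with $d=j-1$. Repeating this from $v=a$ gives a walk $P$ from $a$ to $b$ along which $d$ is nonincreasing. For each $j$, the terms of $P$ with $d=j$ form a link $P_j$.

Fix $W=W_i$ meeting $L$, and a component $Q$ of $L\setminus W$. A *$Q$-gate* is a vertex of $W\cap L$ adjacent to $Q$. Each edge from $W\cap L$ to $Q$ crosses one boundary circle of the neighborhood of $W\cap L$. Suppose the circles so crossed are $c_0,\dots,c_r$, and choose such an edge $\ell_j$ crossing $c_j$. For $j\ge1$, close up $\ell_0$ and $\ell_j$ to a cycle $z_j$ by paths in $W\cap L$ and in $Q$. The matrix $(c_l\cdot z_j)_{1\le l,j\le r}$ is the identity, so $r\le g$. Thus the $Q$-gates lie on at most $g+1$ boundary walks of $W\cap L$.

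By Lemma 3.3 applied to $W\cap L$, any two vertices of one boundary walk are joined by a link. So $d$ takes at most two values on each boundary walk, and the $Q$-gates on $P$ lie in at most $2(g+1)$ of the links $P_j$. Consequently at most

$$m:=2(g+1)(2g+1)$$

visits of $P$ to $W$ contain a $Q$-gate.

Every visit contains a gate, unless it is the whole of $P$. If $L\setminus W$ has at most one component, there are therefore at most $m$ visits. Otherwise it has two components, $Q_a\ni a$ and $Q_b\ni b$. The visit following the last term of $P$ in $Q_a$ contains gates of both kinds, so there are at most $2m-1$ visits.

On the sphere $m=2$, and only the case of two components needs further attention. If $a$ and $b$ lie in the same component of $\Sigma\setminus W$, then $Q_a$ and $Q_b$ lie in the same face of the connected plane graph $W\cap L$. All gates then lie on one boundary walk, so there are at most two visits. ■

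## 4. Upper bounds

To pass from graphs to functions we approximate open sets by polyhedra without losing coherence.

**Lemma 4.1.** *Let $U_1,\dots,U_N$ be a coherent family of relatively open subsets of a connected polyhedron $D$, and let $A_i\subset U_i$ be compact. There is a coherent family of polyhedra $V_i$ with $A_i\subset V_i\subset U_i$.*

*Proof.* Start with any polyhedra $V_i$ between $A_i$ and $U_i$. Consider the nonempty index sets $R$ with $U_R\neq\emptyset$, and choose $p_R\in U_R$ for each. Each $U_R$ is polygonally connected. For each pair $R\subset R'$ of such index sets, including $R=R'$, take a polygonal path in $U_R$ from $p_R$ to $p_{R'}$ and add it to all $V_i$ with $i\in R$.

Now treat each $R$ once, in order of nondecreasing cardinality. At step $R$, join each of the finitely many components of the current $V_R$ to $p_R$ by a polygonal path in $U_R$. Add these paths to all $V_i$ with $i\in R$. Just after this step $V_R$ is connected.

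Let $y$ have final profile $R\ne\emptyset$. No index set treated after $R$ is contained in $R$, so $y$ lies on no path added later. Hence $y$ belonged to $V_R$ just after step $R$, and is joined to $p_R$ within $V_R$. If $y\in V_S$ with $S\neq\emptyset$, then $S\subset R$, so $y$ is joined within $V_S$ to $p_R$ and then to $p_S$. Thus $V_S$ is connected. ■

**Theorem 4.2.** *Let $C$ be a compact Hausdorff space, $D$ a connected polyhedron, and $F$ a continuous function satisfying* (K) *at the level $\alpha$. Then* (T$_k$) *holds at this level*

(i) *with $k=4(g+1)(2g+1)-1$, if $D$ embeds in a closed connected surface of Euler genus $g$; in particular with $k=3$ if $D\subset\mathbb R^2$;*

(ii) *with $k=2$, if $D\subset\mathbb R^2$ and $\mathbb R^2\setminus D_\alpha(x)$ is connected for every $x$;*

(iii) *with $k$ depending only on $D$, if $D$ contains no book.*

*Proof.* Fix $a,b,\varepsilon$. The functions $F(x,\cdot)$ form a totally bounded set in the uniform norm. So there are $x_1,\dots,x_N\in C$ and an index $i(x)$ for each $x\in C$ such that

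$$\|F(x,\cdot)-F(x_{i(x)},\cdot)\|<\varepsilon/2 .$$

By covering the set $\{x\mid a,b\in D_\alpha(x)\}$ separately, we may assume that $x_{i(x)}$ belongs to this set whenever $x$ does. Apply Lemma 4.1 to

$$U_i=D_\alpha(x_i),\qquad A_i=\{y\mid F(x_i,y)\ge\alpha+\varepsilon/2\}\cup(\{a,b\}\cap U_i).\tag{3}$$

For any path $u$, the sets $J_x=u^{-1}(V_{i(x)})$ satisfy the two inequalities in (T$_k$).

Subdivide a fixed triangulation of $D$ so that $a,b$ are vertices and the $V_i$ are full subcomplexes. Let $G$ be the 1-skeleton and $W_i$ the vertex set of $V_i$. The $W_i$ are coherent. A walk visiting $W_i$ exactly $r$ times defines a path $u$ for which $u^{-1}(V_i)$ consists of $r$ intervals. Theorem 3.1 now gives (i).

For (ii), if $a,b\notin V_i$, then $a,b\notin U_i$ by (3). Both points then lie in the connected set $\mathbb R^2\setminus U_i$, which misses $V_i$. So the last assertion of Theorem 3.1 applies to every $W_i$.

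For (iii), the fixed triangulation has no tetrahedron, and each edge lies in at most two triangles. Take disjoint copies of its triangles and of its edges lying in no triangle, and glue the triangles along their common edges. The result is a disjoint union of compact surfaces and segments. It embeds in a union of closed surfaces of some total Euler genus $g_0$, and $D$ is recovered from it by some number $r$ of identifications of two vertices.

Two vertices of an embedded graph can be identified by attaching a tube, joining them by an edge through it, and contracting that edge. This raises the total Euler genus by at most 2. Hence $G$ embeds in a surface of Euler genus at most $g_0+2r$, whatever the subdivision, and Theorem 3.1 applies. ■

This proves Theorem 2.2(i).

## 5. Lower bounds

Throughout this section $C$ is a convex body of dimension at least two. After translation and scaling it contains the closed unit ball. We first turn coherent families into functions satisfying König's assumptions.

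An *upper interval* is a set $[0,1]\cap(s,\infty)$ or $[0,1]\cap[s,\infty)$. Call a family of functions $f_i:D\to[0,1]$ *coherent* if $\bigcap_i f_i^{-1}(I_i)$ is connected for every choice of upper intervals $I_i$.

**Lemma 5.1.** *Let $V_1,\dots,V_N$ be a coherent family of subcomplexes of a triangulation of $D$. There is a coherent family of piecewise linear functions $f_i:D\to[0,1]$ such that*

(i) *$f_i^{-1}(1)=V_i$;*

(ii) *for every $y$, the set $\{i\mid f_i(y)>0\}$ is the profile of a point of the smallest simplex containing $y$.*

*Proof.* Let $\hat\sigma$ denote the barycenter of a simplex $\sigma$. Put $f_i(\hat\sigma)=1$ if $\sigma\subset V_i$ and $f_i(\hat\sigma)=0$ otherwise. Extend affinely over the barycentric subdivision.

Write $y=\sum\lambda_j\hat\sigma_j$, where $\sigma_0\subset\dots\subset\sigma_r$ and all $\lambda_j>0$. Then $f_i(y)=1$ if and only if $\sigma_r\subset V_i$, and $f_i(y)>0$ if and only if $\sigma_0\subset V_i$. This gives (i), and (ii) with the point $\hat\sigma_0$. It also shows that every $f_i$ is nondecreasing along the segment from $y$ to $\hat\sigma_0$.

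Let $E=\bigcap f_i^{-1}(I_i)$ be nonempty, and put $R=\{i\mid0\notin I_i\}$. Then $V_R\subset E$. For $y\in E$, the segment above lies in $E$ and ends in the connected set $V_R$. So $E$ is connected. ■

**Lemma 5.2.** *Let $(f_i)$ be a finite or countable coherent family of Lipschitz functions on $D$. There is a Lipschitz function $F$ on $C\times D$, convex in $x$, with $\eta=0$, that satisfies* (H) *and* (K) *at every level. Moreover, for every $i$, every $\alpha\in(0,1]$ and every $s\in(0,1)$, there are $x\in C$ with $|x|<\alpha$ and $\kappa>0$ such that*

$$F(x,y)-\alpha=\kappa\,(f_i(y)-s)\qquad\forall y\in D.\tag{4}$$

*Proof.* Choose distinct unit vectors $\theta_i$, none of which is a limit of the others. Choose $0<\delta_i\le1/10$ so small that $\delta_if_i$ is 1-Lipschitz and the cones

$$X_i=\{x\mid(1+\delta_i)\langle x,\theta_i\rangle>|x|\}$$

are pairwise disjoint. Define

$$F(x,y)=\max\Big\{|x|,\ \sup_i\,(1+\delta_if_i(y))\langle x,\theta_i\rangle\Big\}.\tag{5}$$

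This function is Lipschitz and convex in $x$, so (H) holds. Since $|x|\le F(x,y)\le1.1|x|$, we have $\eta=0$.

For $x\in X_i$, the value $F(x,y)$ is a continuous nondecreasing function of $f_i(y)$ alone. For $x$ outside all the cones it does not depend on $y$. Coherence therefore gives (K). Finally, (4) holds with $x=\alpha\theta_i/(1+\delta_is)$ and $\kappa=\alpha\delta_i/(1+\delta_is)$. ■

The first example shows that Theorem 4.2(ii) is sharp. As in the opening example of [8], each arc in it ends at one of the two points to be joined.

**Theorem 5.3.** *Let $D$ be a square. There is a Lipschitz function $F$, convex in $x$, which satisfies* (H) *and* (K) *at every level, has all sets $\mathbb R^2\setminus D_\alpha(x)$ connected, and violates* (T$_1$) *at every level $\alpha\in(\eta,\eta+1]$.*

*Proof.* In the interior of $D$ draw a quadrilateral with consecutive vertices $p_1,q_1,p_2,q_2$. Join a point $a$ inside it to $p_1,p_2$, and a point $b$ outside it to $q_1,q_2$, by polygonal lines without crossings. Any two of the arcs

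$$V_1=ap_1q_2,\qquad V_2=ap_2q_1,\qquad V_3=p_1q_1b,\qquad V_4=p_2q_2b$$

meet in exactly one point, so the family is coherent. Apply Lemmas 5.1 and 5.2.

Each $D_\alpha(x)$ is empty, or is $D$, or is $\{f_i>s\}$ with $0\le s<1$. In the last case it misses $\partial D$, by Lemma 5.1(ii). It also deforms onto $V_i$, by reducing to zero the weights $\lambda_j$ with $\sigma_j\not\subset V_i$. So it is a bounded simply connected open set, and its complement is connected.

Suppose (T$_1$) holds at some $\alpha\in(0,1]$, and let $u_m$ be a corresponding path from $a$ to $b$ for $\varepsilon=1/m$. We pass to subsequences freely. Suppose that $t_m\le t'_m$, that $u_m(t_m)\to z$ and $u_m(t'_m)\to z'$, and that $z,z'\in V_i$. For fixed $s<1$ and $x$ as in (4), both times eventually lie in the interval $J_x$. Hence $f_i\ge s-o(1)$ on $u_m([t_m,t'_m])$. As $s$ is arbitrary, we obtain:

(∗) Every Hausdorff limit of the sets $u_m([t_m,t_m'])$ is a connected subset of $V_i$ containing $z$ and $z'$. In particular it contains the subarc between them.

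Every $u_m$ meets the quadrilateral, so the paths approach some point $z$ of it. If $z$ lies on $p_1q_2$ or $p_2q_1$, then (∗) for $V_1$ or $V_2$, between $a$ and $z$, shows that they also approach $p_1$ or $p_2$. In all cases they approach a point of $p_1q_1$ or $p_2q_2$. By symmetry we may assume it lies on $p_1q_1$.

By (∗) for $V_3$, the paths approach $q_1$ at certain times $t'_m$. By (∗) for $V_2$ on $[0,t_m']$, they approach $p_2$ at times $t_m\le t'_m$. By (∗) for $V_4$ on $[t_m,1]$, we get $q_1\in V_4$, a contradiction. ■

For the unbounded examples we need the following notion. A *layer family* on $n$ symbols is a sequence $\mathcal L_1,\dots,\mathcal L_h$ of nonempty collections of subsets of an $n$-element set such that

(L1) no member of one layer is contained in a member of another layer;

(L2) for every set $R$, the indices $t$ for which some member of $\mathcal L_t$ contains $R$ are consecutive.

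Let $h(n)$ be the largest possible $h$. Eisenbrand, Hähnle, Razborov and Rothvoß [2] (see also [13, Section 3.4]) constructed $\Omega(d^2/\log d)$ pairwise disjoint nonempty collections of $d$-element subsets of a $4d$-element set satisfying (L2). Hence, for an absolute constant $c>0$ and all $n\ge2$,

$$h(n)\ge c\,n^2/\log n.\tag{6}$$

We represent each layer by a barrier. Two copies of the symbols are used, so that across a barrier either copy can change while the other keeps it closed. A *triod* is a union of three segments, any two of which meet exactly in the same endpoint.

**Lemma 5.4.** *Let $\Lambda$ be a connected polyhedron containing a triod. Let $\mathcal L_1,\dots,\mathcal L_h$ be a layer family on $n$ symbols, and $\mathcal L'_1,\dots,\mathcal L'_h$ a copy on $n$ other symbols. There is a coherent family of polyhedra $V_i\subset\Lambda\times(0,h+1)$, indexed by the $2n$ symbols, such that for $t=1,\dots,h$ every point of the barrier $\Lambda\times\{t\}$ has a profile of the form*

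$$S,\qquad S'\qquad\text{or}\qquad S\cup S'\qquad(S\in\mathcal L_t,\ S'\in\mathcal L'_t).\tag{7}$$

*Proof.* *Covering the barriers.* Fix $t$. There is a sequence $P_1,\dots,P_M$ of sets of the form (7) that includes every $S\cup S'$, and in which consecutive terms are comparable under inclusion. Indeed, one passes from $S\cup S'$ to $T\cup T'$ through $S$, $S\cup T'$ and $T'$.

Triangulate $\Lambda$, and take a surjection $\varphi:\Lambda\to[0,M]$ that is affine on simplices and injective on vertices. Call the components of the closure of $\varphi^{-1}((j-1,j))\times\{t\}$ *cells*, and give them the label $P_j$. The cells are finitely many connected polyhedra of positive dimension, and they cover the barrier. Every label occurs. Distinct cells can meet only if their indices $j$ differ by one, and then their labels are comparable.

*Joining the cells.* For every two cells lying in the same barrier $t$, or in the barriers $t$ and $t+1$, choose one point in each, all chosen points being distinct. We claim that these pairs can be joined by disjoint polygonal arcs with interiors in $\Lambda\times(t,t+1)$.

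Take a tree in $\Lambda$ containing a triod and the projections of the chosen points. On such a tree, finitely many distinct labelled points can be moved without collision from any positions to any others. To see this, gather them in one leg of the triod and reorder them using the other two legs.

Move the points of the lower barrier while the height increases from $t$ to $t+1/3$. Move those of the upper barrier while it decreases from $t+1$ to $t+2/3$. Choose all final positions distinct and on one edge, with each point next to its partner. Continue vertically to height $t+1/2$ and join partners horizontally. This proves the claim.

Label each arc with the intersection of the labels of its two cells. Let $V_i$ be the union of all cells and arcs whose label contains $i$. The profile of a point on a barrier is then the label of a cell containing it, which gives (7). The profile of an interior point of an arc is the label of that arc.

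*Coherence.* For $R\ne\emptyset$, it follows that $V_R$ is the union of the cells and arcs whose labels contain $R$. Such a cell exists in barrier $t$ exactly when $R\subset S\cup S'$ for some $S\in\mathcal L_t$, $S'\in\mathcal L'_t$. By (L2) for both copies, these $t$ are consecutive. Any two such cells in equal or consecutive barriers are joined by an arc in $V_R$, and every arc whose label contains $R$ ends in such cells. So $V_R$ is connected. ■

*Proof of Theorem 2.2*(ii). Triangulate $D$ so that some edge lies in at least three triangles, and let $b$ be the midpoint of that edge. A neighborhood of $b$ is the cone with apex $b$ over the suspension $\Lambda$ of the link of the edge. This polyhedron $\Lambda$ is connected and contains a triod. Fix $a\in\Lambda$.

Inside the cone choose disjoint shells $Z_2,Z_3,\dots$ converging to $b$, each bounded by two homothetic copies of $\Lambda$. Identify $Z_n$ piecewise linearly with $\Lambda\times[0,h(n)+1]$, the outer end being $\Lambda\times\{0\}$. Place in $Z_n$ the $2n$ sets given by Lemma 5.4 for a layer family of length $h(n)$.

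Apply Lemma 5.1 to these sets, using a triangulation of $D$ in which the barriers and the complement of the open shell are also subcomplexes. By Lemma 5.1(ii), the resulting functions vanish outside the shell. Conditions $f_i\in I_i$ with $0\notin I_i$ from two different shells are therefore incompatible, and the functions of all shells together form a coherent family. Let $F$ be given by Lemma 5.2.

Let $u$ be any path from $a$ to $b$, and fix $n$ with $h=h(n)\ge2$. The path first meets the barriers of $Z_n$ at times $\tau_1<\dots<\tau_h$. By (7), the set $\{i\mid f_i(u(\tau_{t+1}))=1\}$ contains a member of $\mathcal L_{t+1}$ or of $\mathcal L'_{t+1}$. By Lemma 5.1(ii), the set $\{i\mid f_i(u(\tau_t))>0\}$ has the form (7) for the index $t$, so by (L1) it contains no such member. Thus for each $t<h$ there is a symbol $i$ with

$$f_i(u(\tau_t))=0,\qquad f_i(u(\tau_{t+1}))=1.\tag{8}$$

Some one of the $2n$ symbols satisfies (8) for at least $(h(n)-1)/(2n)$ values of $t$.

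Given $k$ and $\alpha\in(0,1]$, use (6) to choose $n$ such that this number exceeds $k$. For each of the $2n$ symbols take $x$ and $\kappa$ from (4) with $s=1/2$, and choose $\varepsilon$ smaller than all the numbers $\kappa/2$. Whatever the path $u$, one of these points $x$ has $k+1$ times at which $F(x,u(t))>\alpha+\varepsilon$, separated by times at which $F(x,u(t))<\alpha-\varepsilon$. So (T$_k$) fails. ■

**Remark 5.5.** The bound in Theorem 4.2(i) must grow with the genus. Carry out the construction of Lemma 5.4 with $\Lambda$ the boundary of a triangle, leading each arc over its own handle attached within its slab. Since $h\le2^n$ and one can take $M\le4^{n+1}$, at most $2^{O(n)}$ handles are used. Cap the two ends of the cylinder. The barriers still separate the ends, so (8) applies. Hence, on the closed orientable surface of large Euler genus $g$, the bound is at least a constant times $\log g/\log\log g$.

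**Remark 5.6.** Condition (T$^\flat$) in Theorem 5.4 of [16] allows a discontinuous map $u$ in (T), provided the functions $t\mapsto F(x,u(t))$ are all lower semicontinuous or all upper semicontinuous. This does not recover König's theorem either.

Let $D=[0,1]^m$ with $m\ge2$, and let $F$ be the function of Theorem 5.3 or Theorem 2.2(ii). Let $\Phi$ be the function (5) for the coherent family $y_1,1-y_1,\dots,y_m,1-y_m$. Put

$$F^*(x,y)=\max\{F(x,y),\ 8|x|-3,\ 32\Phi(x,y)-21\}.$$

This function is Lipschitz and convex in $x$, with $\eta=0$.

To check (K) at the level $\alpha$, we need only consider $x$ with $8|x|-3\le\alpha$. If $\alpha\le2$, then $|x|\le5/8$ and the third term is at most the second. If $\alpha>2$, the first term is at most $\alpha$. So (K) is inherited from $F$ in the first case and from $\Phi$ in the second.

Since $F^*=F$ for $|x|\le3/7$, condition (T$_1$) fails for $0<\alpha\le3/7$. At the unit vectors used for $\Phi$, the functions $F^*(x,\cdot)$ are increasing affine functions of $y_j$ and of $1-y_j$. Either semicontinuity requirement therefore forces $u$ to be continuous, and (T$^\flat$) fails at the same levels.

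## 6. Finite families and functions of a real variable

For a connected polyhedron $D$, let $\nu_D(N)$ be the least $k$ with the following property. For every coherent family of $N$ polyhedra $V_i\subset D$, any two points of $D$ are joined by a path $u$ such that each $u^{-1}(V_i)$ has at most $k$ components.

If $D$ contains no book, the proof of Theorem 4.2(iii) shows that $\nu_D$ is bounded. In all other cases its growth is governed by layer families.

**Theorem 6.1.** *If the connected polyhedron $D$ contains a book, then for $N\ge2$*

$$\frac{h(\lfloor N/2\rfloor)-1}{N}\le\nu_D(N)\le h(N).$$

*In particular $\nu_D(N)=\Omega(N/\log N)$.*

*Proof.* The lower bound follows from (8), applied to a single shell.

For the upper bound, pass to a graph with coherent vertex sets $W_i$, as in Section 4. Call a profile *maximal* if no vertex has a strictly larger one. Call a walk *ascending* if its profiles are nondecreasing.

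From each vertex $v$ some ascending walk leads to a maximal profile. Indeed, if the profile $S$ of $v$ is not maximal, walk within $W_S$ until the profile first changes, and repeat. Fix such a walk for each $v$, and let $\lambda(v)$ be its final profile. Two vertices with the same maximal profile $S$ are joined within $W_S$ by a walk of constant profile.

Form a graph $\Gamma$ on the maximal profiles, joining $\lambda(v)$ to $\lambda(v')$ whenever $v,v'$ are adjacent. For each $R$, the maximal profiles containing $R$ are the values of $\lambda$ on $W_R$, so they induce a connected subgraph. Hence the classes of vertices of $\Gamma$ at equal distance from $\lambda(a)$ form a layer family. So $\lambda(b)$ is at distance at most $h(N)-1$ from $\lambda(a)$.

Each edge of $\Gamma$ is realized by a walk that descends to some $v$, steps to $v'$ and then ascends. This walk enters each $W_i$ at most once. The ascent from $a$ accounts for at most one further visit, and the descent to $b$ begins none. ■

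The distance classes of the graph of a polytope with $n$ facets form a layer family, each vertex being identified with its set of facets [2]. So the diameter of the polytope is at most $2n\,\nu_D(2n)$. A polynomial bound on the number of visits in the three-dimensional cube would therefore imply the polynomial Hirsch conjecture. In the other direction, the argument of Kalai and Kleitman [3] gives $h(n)\le h(n-1)+2h(\lfloor n/2\rfloor)$, and hence $\nu_D(N)\le N^{O(\log N)}$.

We close by showing that the assumption $\dim C\ge2$ in Theorem 2.2(ii) is necessary.

**Theorem 6.2.** *Let $C$ be a compact interval, $D$ a connected polyhedron, and $F$ a continuous function satisfying* (H) *and* (K) *for all $\alpha>\eta$. Then* (T$_1$) *holds for all $\alpha>\eta$.*

*Proof.* By Theorem 2.1 there is $x^*\in C$ with $F(x^*,\cdot)\le\eta$. For $\alpha>\eta$, every $C_\alpha(y)$ is an interval containing $x^*$. Hence $D_\alpha(x)$ increases as $x$ moves away from $x^*$ on either side, and the sets $U_i$ in (3) form two chains.

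In each chain $U_1\supset U_2\supset\cdots$, replace $A_i$ by $A_i\cup A_{i+1}\cup\cdots$ before applying Lemma 4.1, and replace $V_i$ by $V_1\cap\dots\cap V_i$ afterwards. We obtain a graph with a coherent family consisting of two chains. Let $p(v)$ and $q(v)$ count the members of the two chains that contain $v$. It suffices to find a walk from $a$ to $b$ along which each of $p,q$ is first nondecreasing and then nonincreasing.

Use $\lambda$ as in the previous proof. List the maximal profiles as pairs $(p_1,q_1),\dots,(p_r,q_r)$, with $p_j$ decreasing and $q_j$ increasing. On the connected set $\{p\ge p_{j+1},\ q\ge q_j\}$, the map $\lambda$ takes exactly the $j$-th and $(j+1)$-st values. So this set contains adjacent vertices $v,v'$ with these respective values.

On the descent from the $j$-th profile to $v$ we have $q=q_j$. On the ascent from $v'$ to the $(j+1)$-st profile we have $p=p_{j+1}$. Along the resulting walk, $p$ is nonincreasing and $q$ is nondecreasing.

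Interchanging $a$ and $b$ if necessary, assume that $\lambda(a)$ does not come after $\lambda(b)$ in the list. Ascend from $a$, follow these walks through the consecutive maximal profiles, and descend to $b$. This walk has the required property. ■

**Remark 6.3.** Two quantitative questions are left open. For the square, we do not know whether level sets with holes can force a third visit. For closed orientable surfaces of Euler genus $g$, the best bound lies between the orders $\log g/\log\log g$ and $g^2$.
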